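# Task-Conditioning Saves at Most Half on Almost Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer that needs only a task label can stop before it has identified the state. We ask how much this saves for a typical task, in the most favourable case of a one-bit label. Suppose that $N$ repeatable probes identify the state at optimal worst-case cost $\mathsf D$. We prove that almost every binary task costs at least $\mathsf D/2-15(\mathsf D\log N)^{2/3}$. The bound does not depend on the number of hypotheses, and the constant $1/2$ is optimal. For arbitrary $N$, the largest possible saving is a factor $\log\log N+O(1)$. For randomized observers, the saving is at most a constant factor plus an additive $O((\log\log N)^3)$. A constant-factor bound also holds under sensor flips, error and abstention, unless $\log N$ is superpolynomial in the task cost. Actions that change the state behave differently. If typical tasks cost $B$, a resettable system can save a factor $\Theta(\log(B\log N))$. Without reset, $B$ actions still confine the state to $B\log N+2$ candidates. Both bounds are asymptotically tight.

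## 1 Introduction

Classical observability asks for the whole state. Zhang and Xu (2026) ask only for a task label $\tau(h)$ of the true hypothesis $h$, and measure the interaction needed to certify it. Their motivation is that distinctions irrelevant to the task waste the interaction budget. For a well-chosen task the saving can be enormous: one coordinate of a long bit string takes one read.

We ask whether such savings can be the rule. *Can a system make most yes/no questions about its state much cheaper than the state itself?* With repeatable probes, the state can be recovered from $\lceil\log|\mathcal H|\rceil$ binary tasks, where $\mathcal H$ is the hypothesis set. This leaves room for a saving that grows with the system.

Our first contribution shows that the saving is at most a factor $2+o(1)$ whenever $\log N=o(\sqrt{\mathsf D})$, and that two is attained. This is a statement about decision trees on an arbitrary promise set. It gives a classical counterpart, with a sharp constant and for almost all tasks, to a recent quantum theorem of Arunachalam, Gilani and Mande (2026).

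Our second contribution is the observer behind this bound. It turns any sufficiently large family of cheap task observers into a state identifier that costs about two task runs. It selects each probe by continuously reweighting a distribution over tasks, and it interrupts the reweighting before too much entropy is lost in the wrong place.

Our third contribution determines what changes with state-changing actions, very many probes, randomization and noise.

## 2 Problem formulation

### 2.1 Finite controlled model

We use the model of Zhang and Xu with unit costs. There are finitely many hypotheses $\mathcal H$, with $|\mathcal H|\ge2$, and $N\ge2$ actions with finite output alphabets. Any two hypotheses are distinguished by some experiment. Policies are deterministic unless stated otherwise. Logarithms are binary.

The complexity $\mathsf{AO}_{\alpha,\beta}(\tau)$ is the infimum of the worst-case expected cost over policies that, under every hypothesis, report a wrong label with probability at most $\alpha$ and abstain with probability at most $\beta$. In a noiseless deterministic system, $\mathsf{AO}_{0,0}(\tau)$ equals $\mathsf D(\tau)$, the least depth of an experiment tree with $\tau$ constant on every leaf. We write $\mathsf D=\mathsf D(\mathrm{id})$ for the cost of full identification. Systems are noiseless and deterministic except in Section 3.4.

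A system is *static* if each action $a$, then called a *probe*, returns a value $a(h)$ and leaves the state unchanged. In a static system, any candidate set $V$ can be resolved with $|V|-1$ probes, by repeatedly separating two survivors.

### 2.2 Typical task cost

**Definition 2.1.** A *binary task* is a map $\tau:\mathcal H\to\{\pm1\}$. Let $B_{\max}$ be the largest value of $\mathsf D(\tau)$ over binary tasks. Let $B_{\rm med}$ be the least $B$ such that more than half of them satisfy $\mathsf D(\tau)\le B$.

Thus $1\le B_{\rm med}\le B_{\max}\le\mathsf D$. Tasks are binary unless stated otherwise.

## 3 Limits of task-conditioning

### 3.1 Sharp deterministic bound

**Theorem 3.1 (Half-cost law).** In a static system, put $M=\mathsf D\log N$. All but at most a fraction $2^{-M^{1/3}}$ of the binary tasks satisfy
$$\mathsf D(\tau)\ \ge\ \tfrac12\mathsf D-15M^{2/3}.$$

For example, let $\mathcal H\subseteq\{0,1\}^N$ be any set whose members take $\mathsf D=\omega(\log^2N)$ bit queries to identify. Then almost every Boolean function on $\mathcal H$ needs $(\frac12-o(1))\mathsf D$ queries.

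The constant is optimal. With $m$ hypotheses and the probes "is $h=i$?", we have $\mathsf D=m-1$, while a binary task can be decided by probing its smaller class (cf. Byramji, 2024, Proposition 3.1). Allowing more labels does not improve the constant for typical tasks.

**Proposition 3.2 (More labels).** For $b,k\ge2$ there is a static system with $N=b^2$ and $\mathsf D\ge2b-1$ in which all but at most a fraction $b(1-1/k)^b$ of the $k$-label tasks cost at most $b$.

### 3.2 State-changing actions

**Theorem 3.3 (Lists and resets).** Consider any deterministic system with $B=B_{\rm med}<\infty$.

1. Some experiment of depth $B$ always leaves at most $B\log N+2$ candidates.
2. If one action resets the system to its initial state, then
$$\mathsf D+1\le(B+1)\bigl(\log(B\log N+2)+8\bigr).$$

Conversely, if $\ell\ge2$ and $\ell^22^{\ell+1}\le N^B$, there is a system with $B_{\max}\le B$ in which every experiment can leave at least $\ell$ candidates. If $Bk\ge2$, there is a resettable system with $N=2^k+1$, $B_{\max}\le B$ and $\mathsf D+1\ge(B+1)\log(Bk)$.

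Both upper bounds therefore have the right leading constant as $B\log N\to\infty$.

### 3.3 Arbitrarily many probes

Some dependence on $N$ is unavoidable. If every subset of $\mathcal H$ is a probe, then $B_{\max}=1$ and $\mathsf D=\lceil\log\log N\rceil$. This elementary example turns out to be extremal.

**Theorem 3.4 (Largest saving).** In a static system with $B=B_{\rm med}$,
$$\mathsf D=O\!\left(B\Bigl(1+\frac{\log\log N}{\log(B+1)}\Bigr)\right).$$
Over static systems with $N$ probes, the suprema of $\mathsf D/B_{\rm med}$ and of $\mathsf D/B_{\max}$ are both $\log\log N+O(1)$.

With a random seed, the dependence on $N$ becomes additive. Let $\mathsf R(\tau)$ be the least depth of a randomized tree that computes $\tau$ with error at most $1/3$ under every hypothesis.

**Theorem 3.5 (Additive law).** If more than half of the binary tasks of a static system satisfy $\mathsf R(\tau)\le B$, then
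$$\mathsf R(\mathrm{id})=O\bigl(B+(\log\log N)^3\bigr).$$

### 3.4 Noisy certification

**Theorem 3.6 (Sensor flips).** Consider a static system with binary probes, where each reading is flipped independently with probability $p\in(0,\frac12)$. Let $\alpha>0$, $2\alpha+\beta<1$ and $B\ge2$. If more than half of the binary tasks satisfy $\mathsf{AO}_{\alpha,\beta}(\tau)<B$, then
$$\mathsf{AO}_{\alpha,0}(\mathrm{id})\le C_{p,\alpha,\beta}\,B\Bigl(1+\frac{\log\log N}{\log B}\Bigr).$$

The identifier never abstains and uses no external randomness.

## 4 Two-run observer construction

### 4.1 Deficiency and references

Fix a static system and an integer $B\ge0$. Call $\tau$ *cheap* if $\mathsf D(\tau)\le B$. For each cheap task fix a tree $T_\tau$ that computes it, padded so that it asks exactly $B$ probes on every answer sequence.

For a law $\nu$ on tasks and a set $W\subseteq\mathcal H$, define the *deficiency*
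$$\delta(W)=|W|-\operatorname{Ent}_\nu(\tau|_W),$$
where $\operatorname{Ent}$ is Shannon entropy.

A probe $a$ splits a candidate set $V$ into *cells* $V_{a,y}=\{h\in V:a(h)=y\}$. A *reference* $x$ assigns an answer $x(a)$ to every probe. It need not come from a hypothesis. Its *side cells* are the $V_{a,y}$ with $y\ne x(a)$. For a set $Q$ of probes, $V[Q]$ denotes the members of $V$ that agree with $x$ on $Q$.

### 4.2 Anchored simulation

The first run follows the trees of many cheap tasks at once, so these tasks end up constant on the surviving candidates. The second run uses a nearby task that is certified to have the opposite label along a reference $x$. Few candidates can agree with $x$ through both runs.

The difficulty is that an answer may depart from $x$. The observer therefore keeps the deficiency of every side cell small, which forces these cells to be small when the first run ends.

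**Algorithm 1 (Two-run observer, with parameter $u$).** Maintain the set $V$ of hypotheses consistent with all answers, a counter $t$, and a law $\nu$ on cheap tasks. Start in *free* mode, with $t=B$ and $\nu$ uniform. Probes are *regular* or *extra*. Let $A(\tau)$ be the next probe of $T_\tau$ after the regular answers so far.

While $t\ge1$, apply the first applicable rule.

1. If the mode is free, $\delta(V)=4u$, and some probe has all its cells of deficiency at most $3u$, ask it as an extra probe.
2. If the mode is free and $\delta(V)=4u$, let $x(a)$, for each $a$, be the answer whose cell has deficiency above $3u$. Condition $\nu$ on the event $G(x,V)$ of Lemma A.3. The mode becomes *anchored at $x$*.
3. If the mode is anchored and a side cell $V_{a,y}$ has deficiency $2u$, ask $a$ as an extra probe.
4. If $A$ is constant on the support of $\nu$, ask it as a regular probe and decrease $t$ by one.
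5. Move $\nu$ along the segment of Lemma A.2 until one of rules 1–4 first applies.

An answer that contradicts the anchor returns the mode to free.

When $t=0$, if the mode is anchored, ask the probes $Q$ that Lemma A.3 supplies for $V$ and any task in the support of $\nu$. In either mode, finish by resolving the remaining candidates pairwise.

The law $\nu$ is never sampled, so the observer is deterministic.

**Theorem 4.1 (Two runs suffice).** Let $u\ge\max\{3,\log N\}$ and $M\ge\max\{u,B\log N\}$. If at least a fraction $2^{-u}$ of the tasks are cheap, then Algorithm 1 identifies the hypothesis with at most
$$2B+5M/u+25\sqrt{uM}$$
probes.

## 5 Related work

The task-conditioned complexities and the identity $\mathsf{AO}_{0,0}(\tau)=\mathsf D(\tau)$ are from Zhang and Xu (2026), who study one fixed task at a time.

The closest result is due to Arunachalam, Gilani and Mande (2026). They ask when some Boolean decision is as hard as exact learning, and prove that every concept class has such a decision in the quantum query model. The all-subsets example, for which we claim no novelty, rules out the same statement classically. Theorems 3.1, 3.4 and 3.5 show how much of it survives.

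Counting arguments give finer bounds on particular domains. Byramji (2024) finds Boolean functions on the middle slice of the $n$-cube that need $n-O(\log\log n)$ queries, and Gerbner et al. (2023) improve this to $n-7$. For general classes, Moshkov (1983) and Hegedűs (1995) bound $\mathsf D$ by the extended teaching dimension times a factor that grows with $|\mathcal H|$. We know of no earlier classical constant-factor comparison for general hypothesis sets.

Several ingredients are borrowed. Deficiency as a potential comes from lifting theorems (Raz and McKenzie, 1999; Göös et al., 2017). Gradual conditioning is in the spirit of stochastic localization (Eldan, 2013). Lemma A.3 is a robust form of the observation that a hypergraph with no proper two-colouring has two edges meeting in one point (Lovász, 1979).

The list bound is a richness argument (Miltersen et al., 1998). The rounds in Theorem 3.4 follow Moshkov and Hegedűs. The rigid sets in Theorem 3.5 are the good sets of Malliaris and Shelah (2014). The entropy-greedy step in Theorem 3.6 adapts Arunachalam et al. (2021) to noise.

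## 6 Limitations

The results assume unit costs and concern typical tasks. A structured task can be far cheaper. The observers are efficient in interaction, but we make no claim about their running time.

The sharp constant is proved only for noiseless static systems with $\log N=o(\sqrt{\mathsf D})$. We do not know whether the exponent $2/3$ in Theorem 3.1 or the exponent $3$ in Theorem 3.5 is optimal. We also do not know whether the additive law holds deterministically.

## 7 Conclusion

With repeatable probes and $\log N=o(\sqrt{\mathsf D})$, almost every bit of the state costs at least about half as much as the whole state. A larger saving must come from a special task, from very many probes, or from actions that change the system.

## A Proofs

### A.1 Three lemmas

**Lemma A.1 (Deficiency).**

(a) $\delta\ge0$, and $\delta(W)+\delta(W')\le\delta(W\cup W')$ for disjoint sets. In particular, $\delta$ is monotone.

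(b) If every task in the support of $\nu$ is constant on $W$, then $|W|\le\delta(W)+1$.

(c) If an event $E$ depends only on $\tau|_W$ and has uniform probability at most $2^{-k}$, with $k>0$, then $\nu(E)\le(\delta(W)+1)/k$.

(d) After conditioning on any event $G$, the deficiency of $W$ is at most $(\delta(W)+1)/\nu(G)$.

*Proof.* Part (a) is subadditivity of entropy. In (b), the entropy is at most one. For (c), $\delta(W)$ is the relative entropy from the uniform law, so data processing gives $\delta(W)\ge k\nu(E)-1$. For (d), the deficiencies given $G$ and given its complement are nonnegative, and their weighted average is $\delta(W)+I(\tau|_W;\mathbf 1_G)\le\delta(W)+1$. ∎

**Lemma A.2 (Continuous commitment).** Let $A$ be any function of $\tau$, and fix $V$. There is a value $a$ with $\nu(A=a)>0$ such that, along the segment
$$\nu_s=(1-s)\nu+s\,\nu(\cdot\mid A=a),\qquad0\le s\le1,$$
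the quantity $\Psi=\delta(V)+\operatorname{Ent}(A)$ never exceeds its initial value.

*Proof.* Consider the mixtures $\sum_aq_a\,\nu(\cdot\mid A=a)$ over the values of positive probability. With $X=\tau|_V$,
$$\Psi(q)=|V|-\operatorname{Ent}(X\mid A)+\operatorname{Ent}(A\mid X).$$
The middle term is linear in $q$. The last is concave, because conditional entropy is concave in the joint law.

The initial weights $q^0$ lie in the relative interior of the simplex, so $\Psi$ has a supergradient $g$ there. Let $e_a$ be the vertices. Since $\sum_aq^0_a\langle g,e_a-q^0\rangle=0$, some $a$ has $\langle g,e_a-q^0\rangle\le0$. The supergradient inequality gives the claim on the segment from $q^0$ to $e_a$. ∎

**Lemma A.3 (Opposing certificates).** Suppose that $u\ge3$ and at least a fraction $2^{-u}$ of the tasks are cheap. For every reference $x$ and set $V_0$, there is an event $G(x,V_0)$, depending only on $\tau|_{V_0}$, with the following properties.

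- Its complement has uniform probability at most $2^{-(36u+9)}$.
- If some $\tau\in G(x,V_0)$ is constant on $V\subseteq V_0$, then some set $Q$ of at most $B$ probes satisfies $|V[Q]|\le11\sqrt{u|V|}$.

*Proof.* We use the convex distance inequality (Talagrand, 1995). For $\mathcal S\subseteq\{\pm1\}^n$, put
$$d(\sigma,\mathcal S)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{\sigma'\in\mathcal S}\sum_{i:\sigma_i\ne\sigma'_i}w_i.$$
Under the uniform law, $\Pr(\mathcal S)\Pr(d(\sigma,\mathcal S)\ge s)\le e^{-s^2/4}$.

Let $\mathcal S_+$ consist of the labelings of $V_0$ that equal $+1$ throughout $V_0[Q]$ for some $Q$ with $|Q|\le B$. Define $\mathcal S_-$ in the same way with $-1$. Feeding the answers of $x$ to $T_\tau$ shows that every cheap task restricts to a member of $\mathcal S_+\cup\mathcal S_-$. Negation exchanges the two sets, so each has probability at least $2^{-u-1}$.

Let $G(x,V_0)$ be the event that $\tau|_{V_0}$ is within distance $11\sqrt u$ of both sets. Its complement has probability at most
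$$2^{u+2}e^{-121u/4}\le2^{2-42u}\le2^{-(36u+9)}.$$

Suppose that $\tau\in G(x,V_0)$ equals $+1$ on a nonempty set $V$. Taking $w=\mathbf 1_V/\sqrt{|V|}$ gives some $\sigma'\in\mathcal S_-$ that differs from $\tau$ on at most $11\sqrt{u|V|}$ points of $V$. If $Q$ witnesses $\sigma'\in\mathcal S_-$, then the two labelings differ on all of $V[Q]$. The other sign is symmetric. ∎

### A.2 Proof of the two-run theorem and the half-cost law

**Invariants.** The support of $\nu$ never grows. By rule 4, the tree of every task in it has generated all regular probes so far. We also claim:

- In free mode, $\delta(V)\le4u$.
- In anchored mode, every side cell has deficiency at most $2u$, and $\nu$ is supported on $G(x,V_0)$ for some $V_0\supseteq V$.

Initially $\delta(V)\le u$. Asking a probe leaves $\nu$ unchanged and shrinks $V$ and its cells, so no deficiency increases. If the answer contradicts the anchor, the new $V$ is a former side cell. Hence every free period starts with $\delta(V)\le2u$.

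Rule 5 starts with the relevant inequalities strict. Deficiencies are continuous in $s$, so the rule stops when one of them becomes an equality, or at $s=1$, where $A$ is constant.

When rule 2 applies, rule 1 has failed, so every probe has a cell of deficiency above $3u$. By Lemma A.1(a), its other cells have deficiency below $u$. Thus $x$ is well defined. By Lemmas A.1(c) and A.3,
$$\nu(G(x,V))\ge1-\frac{4u+1}{36u+9}=\frac89.$$
After conditioning, Lemma A.1(d) bounds the deficiency of every side cell by $\frac98(u+1)\le2u$. It also gives $\delta(V)\le\frac98(4u+1)\le5u$. This proves the invariants.

**Potential.** Put $P=\operatorname{Ent}(A)+(t-1)\log N$ for $t\ge1$, and $P=0$ for $t=0$. Then
$$(t-1)\log N\le P\le t\log N.\tag{1}$$
The potential $\Phi=\delta(V)+P$ is nonnegative and starts at no more than $u+M$. The rules affect it as follows.

- Rule 1 lowers $\Phi$ by at least $u$.
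- Rule 2 raises $\Phi$ by at most $u+\log N\le2u$.
- Rule 3 lowers $\Phi$ by at least $2u$ if the answer is $x(a)$, by Lemma A.1(a). Otherwise it ends an anchored period without raising $\Phi$.
- Rule 4 does not raise $\Phi$, by (1) and because $\operatorname{Ent}(A)=0$ beforehand.
- Rule 5 does not raise $\Phi$, by Lemma A.2.

**Extra probes.** Each use of rule 2 ends a free period in which $\delta(V)$ rose from at most $2u$ to $4u$ while $\Phi$ did not rise. So $P$ fell by at least $2u$ in that period. By (1), $t\log N$ fell by at least $2u-\log N\ge u$. Rule 2 is therefore used at most $M/u$ times.

It follows that $\Phi\le u+3M$ throughout, and that its decreases sum to at most $u+3M$. Every extra probe lowers $\Phi$ by at least $u$ or ends an anchored period. Their number is thus at most
$$\frac{u+3M}{u}+\frac Mu\le\frac{5M}u.$$
Rule 4 is used at most $B$ times, and rule 5 is always followed by another rule. So the loop terminates.

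**Final stage.** When $t=0$, every task in the support of $\nu$ is constant on $V$. In free mode, Lemma A.1(b) gives $|V|\le4u+1$.

In anchored mode, it gives $|V|\le u+3M+1\le5M$, and it bounds the size of every side cell by $2u+1$. The observer now asks the at most $B$ probes in $Q$. If an answer contradicts $x$, the survivors lie in one side cell. Otherwise at most $11\sqrt{5uM}\le25\sqrt{uM}$ candidates survive.

In every case, $25\sqrt{uM}$ further probes suffice. This proves Theorem 4.1. ∎

For Theorem 3.1, let $B$ be the largest integer strictly below $\mathsf D/2-15M^{2/3}$. If $B<0$, there is nothing to prove. Otherwise $M/\log N=\mathsf D>30M^{2/3}$, so $u=M^{1/3}$ exceeds $30\log N$. If at least a fraction $2^{-u}$ of the tasks cost at most $B$, Theorem 4.1 would give $\mathsf D\le2B+30M^{2/3}<\mathsf D$. ∎

### A.3 Proof of the proposition on more labels

Take $\mathcal H=[b]\times[b]$. Probe $(i,j)$ returns $h$ if $h$ lies in row $i$ and differs from $(i,j)$. Otherwise it returns $0$.

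After $2b-2$ zero answers, either some row is unprobed or two rows were probed at most once each. At least two candidates remain, so $\mathsf D\ge2b-1$.

If label $1$ occurs in every row, say at $(i,j_i)$, ask these $b$ probes. Either $h$ is revealed or its label is $1$. A union bound over rows finishes the proof. ∎

### A.4 Proof of the list and reset bounds

**Lists.** Pad the trees of the cheap tasks to depth $B$. At each step, play the most popular next action among the retained trees, and retain only the trees that chose it. At the end, at least a fraction $N^{-B}/2$ of all tasks are retained, and all are constant on the candidate set $V$. Hence $2^{1-|V|}\ge N^{-B}/2$, which is part 1.

**Resets.** Suppose that $\ell\ge2$ candidates remain. By Markov's inequality, at most half of all tasks have $(\sum_{h\in V}\tau(h))^2\ge2\ell$. So some cheap task does not. Resetting and running its tree leaves $\ell'<\ell/2+\sqrt{\ell/2}$ candidates. Thus $\ell'<\ell$ and $\sqrt{\ell'}\le\sqrt{\ell/2}+\frac12$.

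Start with part 1 and make $\lceil\log(B\log N+2)\rceil$ such runs. Then $\sqrt\ell\le1+\frac12(1-2^{-1/2})^{-1}<\sqrt8$, and six more runs finish. This proves part 2. In a static system no resets are needed, so
$$\mathsf D\le B\bigl(\log(B\log N+2)+8\bigr).\tag{2}$$

**Tightness for lists.** Erdős (1964) proved that there is an $\ell$-uniform hypergraph with at most $\ell^22^{\ell+1}$ edges in which every two-colouring has a monochromatic edge. Take its vertices as hypotheses.

The first $B$ actions name an edge $e$, and every edge has a name. At step $B$, the system outputs $h$ if $h\notin e$, and $0$ otherwise. It is silent at all other times.

Naming a monochromatic edge decides any task, but every experiment leaves a whole edge unresolved. Any two hypotheses can be distinguished, since two vertices common to all edges would give a proper two-colouring.

**Tightness for resets.** Take $\mathcal H=[B]\times[k]$, with actions $\{0,1\}^k$ and a reset. Under $(i,j)$, the system stores bit $j$ of the $i$-th action of the current run. It outputs that bit at step $B$ of the run and is otherwise silent.

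Spelling out the truth table of a task decides it in $B$ steps. Identification needs at least $\log(Bk)$ output bits. Each costs $B$ actions, and consecutive ones are separated by a reset. ∎

### A.5 Proof of the largest-saving theorem

For $B\le20^4$, use (2). Otherwise apply Theorem 3.3(1). We show that, while $|V|\ge B$, a round of at most $3B$ probes shrinks $V$ by a factor of at least $B^{1/4}$.

As long as some probe has all its cells of size at most $(1-B^{-1/2})|V|$, ask it. If this happens $B$ times, then $V$ has shrunk by at least $e^{\sqrt B}$ and the round ends.

Otherwise the most frequent answers form a reference $x$ whose side cells have size below $|V|/\sqrt B$. Apply Lemma A.3 with $u=3$, and choose a cheap $\tau\in G(x,V)$. Let $Q_1$ be the probes that $T_\tau$ asks along $x$. Since $\tau$ is constant on $V[Q_1]$, the lemma supplies $Q_2$ with $|V[Q_1\cup Q_2]|\le20\sqrt{|V|}$.

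Asking $Q_1\cup Q_2$ leaves at most $\max\{|V|/\sqrt B,\ 20\sqrt{|V|}\}$ candidates. If the round began with $v\ge B$ candidates, this is at most $20v/\sqrt B\le vB^{-1/4}$.

After $O(1+\log\log N/\log B)$ rounds, fewer than $B$ candidates remain, and $B$ probes finish. This proves the first claim, say with constant $C$.

If $\log(B+1)\ge C$, that claim gives $\mathsf D/B\le C+\log\log N$. Otherwise $B$ is bounded, and (2) gives $\mathsf D/B\le\log\log N+O(1)$. For $N\ge4$, the all-subsets example on $\lfloor\log N\rfloor$ hypotheses, padded with duplicate probes, matches this. ∎

### A.6 Proof of the additive law

Fix a prior $\mu$. For each task with $\mathsf R(\tau)\le B$, fix a deterministic tree $T_\tau$ of depth at most $B$ whose output $f_\tau\in\{\pm1\}$ satisfies $\sum_h\mu(h)f_\tau(h)\tau(h)\ge1/3$. Draw $\tau$ uniformly from these tasks, so that all deficiencies are at most one.

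Put $\eta=1/100$, $K=\lceil CB\log N\rceil$ and $\varepsilon=c/\log K$. Here $c$ is a small absolute constant, and $C$ is then chosen large. In particular, $1/\varepsilon\le K$.

Call $S$ *rigid* if $|S|\ge2$ and every probe takes one value on more than $(1-\varepsilon)|S|$ of its points. Since probes separate points, $|S|>1/\varepsilon$. The majority answers of $S$ form a reference. Majority vote on any $\lceil2\varepsilon|S|\rceil\le3\varepsilon|S|$ points of $S$ recovers this reference.

Fix $W\subseteq\mathcal H$. In each leaf of $T_\tau$ containing at most $K$ points of $W$, remove disjoint rigid subsets of these points until none is left. Call the remaining points *loose*. The loose points of one leaf have no rigid subset, so greedy splitting resolves them with $O(\varepsilon^{-1}\log K)=O(\log^2K)$ probes. We claim that
$$\mathbb E\sum_{h\in W}f_\tau(h)\tau(h)\le2\,\mathbb E\,\#\{\text{loose points}\}+\eta|W|.\tag{3}$$
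If $|W|\le1/\varepsilon$, all points are loose and (3) holds. So assume $|W|>1/\varepsilon$.

**A short record.** Call a node *big* if more than $K$ points of $W$ reach it. There are at most $(B+1)|W|/K$ big nodes. Record their probes or outputs from the root down. This determines a partition of $W$ into big leaves and *blocks*, where a block is the set reaching a first non-big node.

Within each block, list the rigid sets in depth-first order, always visiting a child with the most points of $W$ last. For each set, record a sample determining its reference, and its output. A block of size $s$ needs at most $3\varepsilon s$ symbols, each consisting of a point and one of three markers: continue, end with $+$, or end with $-$. The whole record $Z$ therefore satisfies
$$1+\operatorname{Ent}(Z)\le|W|\Bigl(\varepsilon+\frac{(B+1)\log(N+2)}K+3\varepsilon\log(3K+1)\Bigr)\le\frac{\eta^2|W|}8.$$

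**Equal records give nearly equal outputs.** Let $\tau$ and $\tau'$ have the same record. In a block, their rigid sets $S_i$ and $S_i'$ share a reference $x_i$ and an output. Suppose that $h\in S_i\cap S_j'$ receives different outputs, and that $j<i$.

In $T_\tau$, the reference $x_j$ follows the path of $S_j$. This path leaves that of $S_i$ at a node where it does not take the last child. At that node's probe, $h$ disagrees with $x_j$. Each such step at least halves the number of points, so the path of $S_j$ has at most $\log K$ of them within the block. Since $S_j'$ is rigid, at most $\varepsilon|S'_j|\log K=c|S'_j|$ points $h$ arise for each $j$.

The case $i<j$ is symmetric, and outputs agree on big leaves. So at most $2c|W|$ points are loose for neither task and receive different outputs.

**Proof of (3).** Given $Z$, let $r_h^\pm$ be the probability that $h$ is not loose and receives output $\pm1$. Let $r_h=\min\{r_h^+,r_h^-\}$. Applying the previous bound to two conditionally independent tasks gives $\sum_h2r_h^2\le2c|W|$. Hence $\sum_hr_h\le\sqrt c\,|W|\le\eta|W|/4$.

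Put $b_h=\mathbb E[\tau(h)\mid Z]$. Comparing $f_\tau(h)$ with the sign that has the larger $r_h^\pm$ gives
$$\mathbb E[f_\tau(h)\tau(h)\mid Z]\le|b_h|+2\Pr(h\text{ loose}\mid Z)+2r_h.$$
Pinsker's inequality and subadditivity give $\mathbb E\sum_hb_h^2\le2(1+\operatorname{Ent}(Z))$. So $\mathbb E\sum_h|b_h|\le\eta|W|/2$. Summing over $h$ proves (3).

**The identifier.** Round the positive weights of $\mu$ down to integer powers of $1+\eta$. This loses mass at most $\eta$. Apply (3) to each level set and take the weighted sum. For some $\tau$, the loose points of all levels then have rounded mass at least $1/6-\eta$.

In each leaf, discard the loose points whose rounded weight is below $\eta^2/(2K)$ times the largest rounded weight there. A level contributes at most $K$ loose points to a leaf, so a geometric sum bounds the total loss by $\eta$. Only $O(\log K)$ levels remain in each leaf.

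Run $T_\tau$, run the greedy resolver for each remaining level, and compare the resulting candidates pairwise. This costs $B+O(\log^3K)$ and succeeds with $\mu$-probability at least $1/6-2\eta>1/7$.

By the minimax theorem, a mixture of such trees succeeds with probability at least $1/7$ under every hypothesis. Repeat it eight times and compare the candidates pairwise. The error is at most $(6/7)^8<1/3$. Finally, $\log^3K=O(B+(\log\log N)^3)$. ∎

### A.7 Proof of the sensor-flip theorem

Constants may depend on $p,\alpha,\beta$. Put $g=1-2\alpha-\beta$, and encode abstention as output $0$. Call a task cheap if $\mathsf{AO}_{\alpha,\beta}(\tau)<B$. Truncate its policy at $n=\lceil2B/g\rceil$ reads, abstaining if it has not stopped. By Markov's inequality,
$$\tau(h)\,\mathbb E_h\widehat\tau\ge g/2\qquad\text{for all }h.\tag{4}$$

**Step 1: a short list.** Fix a prior. There are at most $J=(2N)^{n+1}$ histories $w$ of length at most $n$. Their posteriors $\mu_w$ do not depend on the policy. Put $\ell=\lceil32g^{-2}\ln(4J)\rceil$ and $L_w=\{h:\mu_w(h)\ge1/\ell\}$. For a uniform task, Hoeffding's inequality gives
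$$\Pr\Bigl(\Bigl|\sum_{h\notin L_w}\mu_w(h)\tau(h)\Bigr|>g/4\Bigr)\le2e^{-\ell g^2/32}\le\frac1{2J}.$$
Some cheap task therefore avoids all these events. For the terminal history $w$ of its policy, (4) gives $g/2\le\Pr(h\in L_w)+g/4$.

By minimax and $O(1)$ repetitions, a randomized policy with $O(B)$ reads outputs a list $L$ of size $O(B\log N)$. Under every hypothesis, $L$ contains the truth with probability at least $1-\alpha/4$.

**Step 2: a splitting probe.** Put $\zeta=\alpha/8$, and let $\mu$ be a law with no atom above $1-\zeta$. Split $\mathcal H$ into two parts, each of mass at least $\zeta$. For a uniform task, the weighted label sums on the two parts are independent and symmetric. With probability at least $1/2$ their product is nonpositive, and then each label has mass at least $\zeta/2$. Choose a cheap task with this property.

Let $x$ be the reference of majority answers under $\mu$, and let $\rho$ be the largest minority mass of any probe. Run the truncated policy on $h\sim\mu$ and on $x$, with the same flips. The run on $x$ is independent of $h$. Given either label, the runs therefore differ with probability at most $2n\rho/\zeta$. By (4), $g\le8n\rho/\zeta$, so $\rho=\Omega(1/B)$.

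**Step 3: resolving the list.** Put $\lambda=(1-p)/p$ and $k=\lceil\log_\lambda(1/\rho)\rceil$. Read the probe with minority mass $\rho$ until the number of minority readings minus the number of majority readings reaches $-1$ or $k$. The gambler's-ruin bounds give:

- Under the majority value, the mean duration is $O(1)$, and $k$ is reached with probability at most $\rho$.
- Under the minority value, the mean duration is $O(k)$, and $k$ is reached with probability at least $1-1/\lambda$.

The test has mean cost $O(1+\rho k)=O(1)$. It reaches $k$ with overall probability at most $2\rho$, so its mutual information with $h$ is at least
$$\rho\Bigl((1-1/\lambda)\log\frac1{2\rho}-1\Bigr).$$
This is $\Omega(\rho\log(1/\rho))$ when $\rho$ is below a suitable constant. Above that constant, the first reading alone carries $\Omega(1)$ bits. In both cases the test yields $\Omega(\log B/B)$ bits.

Start from any prior on $L$. Repeat the test with the current posterior until an atom exceeds $1-\zeta$, and output that atom. The total information is at most $\log|L|$, so the mean cost is $O(B\log|L|/\log B)$. The error is at most $\zeta$. Truncating at $1/\zeta$ times the cost bound and applying minimax gives error at most $\alpha/4$ under every $h\in L$.

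**Step 4: removing the seed.** We now have a mixture of binary trees of depth $T=O(B(1+\log\log N/\log B))$ with error at most $\alpha/2$ under every hypothesis. Each tree has at most $2^T$ possible outputs, so $|\mathcal H|\le2^{T+1}$.

By Carathéodory's theorem, $|\mathcal H|+1$ trees reproduce the vector of error probabilities. Hence $O(T)$ fair bits sample the mixture to within total variation $\alpha/2$.

To obtain one bit, read a fixed probe in successive pairs until the two readings in a pair differ, and keep the first (von Neumann's method). Under every hypothesis, these bits are fair, mutually independent and independent of later noise. Each has mean cost $O(1)$. The resulting deterministic policy has error at most $\alpha$, never abstains, and has mean cost $O(T)$. ∎
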